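# Stability, Tuning and Root-$M$ Convergence of Shape-Preserving Backward Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Backward Simulation and Backward Updating (BSBU) algorithm of Shen and Weng (2019) solves a stochastic control problem by fitting shape-constrained Bernstein polynomials to simulated data. Its known error bound is exponential in the horizon $T$ and needs far fewer basis functions than the sample size $M$. For the monotonicity constraint, we prove a finite-sample uniform bound that is at most quadratic in $T$. It holds for every degree and dimension, and for arbitrary dynamics and action sets. Over Lipschitz continuation functions, its joint dependence on the degree and on $M$ is exact up to logarithms. Under further regularity, the error of the optimal value equals a sample mean that does not depend on the degree, plus a higher-order remainder. For a scalar post-action state this gives a central limit theorem at rate $M^{-1/2}$, centered at the true optimal value, with no upper limit on the degree.

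## 1 Introduction

Least-squares Monte Carlo (LSMC) replaces each conditional expectation in a Bellman equation by a regression on simulated data. It was developed for optimal stopping by Carriere (1996), Longstaff and Schwartz (2001), and Tsitsiklis and Van Roy (2001). For general control problems, Shen and Weng (2019) draw the post-action state from an artificial distribution and regress on a shape-preserving sieve. With $J$ basis functions, their Theorem 2 bounds the error of the optimal value by
$$
O_{\mathbb P}\Big(\sqrt{\psi^{T-1}\,(J/M+\rho_J^2)}\Big),\tag{1}
$$
where $\psi$ is a constant and $\rho_J$ is the uniform approximation error of the sieve. The theorem assumes eigenvalue bounds and a growth condition that forces $J/M\to0$. The authors recommend shape constraints because constrained fits are observed to depend little on $J$ (Meyer, 2008; Wang and Ghosh, 2012). Bound (1) does not explain this, since it takes the same form without the constraint.

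Two standard routes lead to polynomial dependence on the horizon. Munos and Szepesvári (2008) and Belomestny and Schoenmakers (2022) bound the density ratios of all controlled laws. They also need the sieve to approximate the Bellman image of every candidate function. The other route uses a regression that is non-expansive in the supremum norm, such as a local average with a tuned bandwidth (Gordon, 1995; Ormoneit and Sen, 2002). Least-squares fits generally lack this property and can make value iteration diverge (Tsitsiklis and Van Roy, 1996). Shape constraints also appear in the convergent algorithms of Mousavi and Glynn (2013) and Jiang and Powell (2015).

Several results give rates faster than that of the regression. Clément et al. (2002) prove a central limit theorem for a fixed basis, centered at the value which that basis yields. Belomestny (2011) and Belomestny et al. (2010) use a margin condition for the value of the fitted policy, which is evaluated by a further forward simulation. Wang et al. (2024) obtain a parametric rate for a fixed policy under a completeness assumption. Chen et al. (2026) prove limit theorems for empirical dynamic programming, which applies the whole noise sample at every state and action.

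We make three contributions for the monotone Bernstein sieve. Firstly, we replace (1) by a uniform bound that is polynomial in $T$ and valid for every degree. Beyond bounded values, we only assume that the *true* continuation functions are monotone and continuous. Secondly, we prove a matching lower bound for every degree and sample size. Thirdly, we find the leading term of the error of the backward estimate of the optimal value. This gives root-$M$ convergence in low dimension without forward simulation, completeness, or bandwidth selection.

The proofs build on several existing ideas:

- Level-set optimality conditions and sup-norm contraction are classical for isotonic regression (Robertson et al., 1988; Yang and Barber, 2019).
- Local perturbations of least-squares estimators are used by Schmidt-Hieber and Zamolodtchikov (2024) and in arXiv:2612.09358.
- Antichain constructions appear in Han et al. (2019).
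- Root-$M$ estimation of linear functionals by isotonic estimators goes back at least to Huang and Wellner (1995).

We claim no novelty for a single isotonic regression. The new steps concern overlapping basis functions of arbitrary degree, with responses that contain the non-monotone errors of earlier regressions.

Section 2 describes the model and the algorithm, and Section 3 states the theorems. Section 4 gives an example and Section 5 concludes. The proofs are in the appendices.

## 2 Basic Framework and Motivations

### 2.1 Stochastic Optimal Control Model

In state $x$, an action $a\in A_t(x)$ earns $f_t(x,a)$ and produces the post-action value $k=K(x,a)$. The next state is $H(k,\varepsilon_{t+1})$, where the innovations $\varepsilon_{t+1}$ are independent. With $\varphi\in(0,1]$ and $V_T=f_T$, the Bellman equation reads
$$
C_t(k)=\mathbb E\,V_{t+1}\big(H(k,\varepsilon_{t+1})\big),\qquad
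V_t(x)=\sup_{a\in A_t(x)}\big[f_t(x,a)+\varphi C_t(K(x,a))\big].\tag{2}
$$
All functions and selections are assumed measurable.

Like (1), our results concern the model after truncation. Post-action values lie either in a box $\mathcal K\subset\mathbb R^r$ or in a disjoint, possibly empty, set $\widehat{\mathcal K}$ on which $C_t$ is known. The set $\widehat{\mathcal K}$ is absorbing under all actions; it accounts for frozen or stopped states. We rescale so that $\mathcal K=[1/4,3/4]^r$.

Throughout, $|x|$ is the maximum norm, and *monotone* means nondecreasing in each coordinate.

**Assumption 1.** We have $0\le V_t\le1$ for $1\le t\le T$. Each $C_t$ is monotone on $\mathcal K$ and satisfies $|C_t(k)-C_t(k')|\le\omega(|k-k'|)$ there. Here $\omega$ is concave and nondecreasing, with $\omega(0+)=0$ and $\omega(s)\ge s$.

The range $[0,1]$ is a normalization. Any finite family of continuous functions on $\mathcal K$ admits such an $\omega$.

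### 2.2 The BSBU Algorithm

Let $\mathcal Z=[0,1]^r$ and let $\Pi$ be the coordinatewise projection onto $\mathcal K$. The monotone Bernstein sieve of degree $n$ has $J=(n+1)^r$ basis functions:
$$
\mathcal H_n=\Big\{\sum_{j\in\{0,\dots,n\}^r}\beta_jb_j:\ j\mapsto\beta_j\in[0,1]\text{ is monotone}\Big\},\qquad
b_j(z)=\prod_{i=1}^r\binom n{j_i}z_i^{j_i}(1-z_i)^{n-j_i}.
$$
We also allow $n=\infty$. The sieve is then the set $\mathcal M$ of all monotone functions $\mathcal Z\to[0,1]$, and we take a minimizer with finitely many values.

1. **Initiation.** Put $V_T^{\rm E}=f_T$. Repeat Steps 2 and 3 for $t=T-1,\dots,0$.
2. **Backward simulation.** Draw $M$ independent pairs $(Z_{t,m},\varepsilon_{t+1,m})$, with $Z_{t,m}$ uniform on $\mathcal Z$ and independent of the innovation. Put $X_{t+1,m}=H(\Pi Z_{t,m},\varepsilon_{t+1,m})$.
3. **Backward updating.** On $\mathcal K$, let $C_t^{\rm E}$ be any minimizer over $q\in\mathcal H_n$ of $\sum_m[V^{\rm E}_{t+1}(X_{t+1,m})-q(Z_{t,m})]^2$. On $\widehat{\mathcal K}$, put $C_t^{\rm E}=C_t$. Define $V_t^{\rm E}$ from $C_t^{\rm E}$ as in (2).

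This is the algorithm of Shen and Weng with two precautions. The coefficients are kept within the known range of the values. The design also extends beyond $\mathcal K$, because monotone least squares is unreliable at the corners of its design.

### 2.3 Motivations

Bound (1) leaves three questions open.

- **(Q1)** Does the shape constraint prevent exponential accumulation of errors?
- **(Q2)** How does the error depend on the degree, including when $J>M$?
- **(Q3)** Can the optimal value converge faster than the regression estimates?

## 3 Main Results

Fix $M\ge2$ and $p\in(0,1)$, and let $\Lambda=\log(eMT/p)$. We write $x\lesssim y$ if $x\le C\Lambda^Cy$ for a constant $C$ depending only on $r$. Define
$$
h=\max\{n^{-1/2},M^{-1/r}\},\qquad
\eta=h+M^{-1/(r+2)}+(Mh^{r-2})^{-1/4}.\tag{3}
$$

### 3.1 An Error Bound for Every Degree

**Theorem 1 (Uniform BSBU error).** *Under Assumption 1, for every $n\in\mathbb N\cup\{\infty\}$, with probability at least $1-p$,*
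$$
\max_{t<T}\|V_t^{\rm E}-V_t\|_\infty\le\max_{t<T}\|C_t^{\rm E}-C_t\|_\infty\lesssim T\,\omega(\eta+Th).
$$
*The samples used at different time steps need not be independent.*

The proof is in Appendix B.1. For $\omega(s)=Ls$ the bound is $L(T\eta+T^2h)$, which answers (Q1). It requires no transition densities, eigenvalue bounds, or conditions on the action sets. The Bellman operator need not preserve monotonicity.

### 3.2 Sharpness in the Degree and the Sample Size

**Theorem 2 (Matching lower bound).** *Let $T=1$. For every $n\in\mathbb N\cup\{\infty\}$ and $M\ge2$, some model satisfying Assumption 1 with $\omega(s)=s$ has*
$$
\mathbb E\|C_0^{\rm E}-C_0\|_\infty\ge\frac{\eta}{C\log^C(eM)},
$$
*where $C$ depends only on $r$. Moreover, the function $(k_1-1/2)_+$ has uniform distance at least $n^{-1/2}/160$ from $\mathcal H_n$ on $\mathcal K$.*

The proof is in Appendix B.2. Thus, for Lipschitz models, $\eta$ is the exact worst-case order up to logarithms. This answers (Q2):

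- If $r\le2$, every degree $n\ge M^{2/(r+2)}$ gives the optimal nonparametric rate $M^{-1/(r+2)}$.
- If $r\ge3$, the choice $n\asymp M^{2/(r+2)}$ gives that rate. Larger degrees lose accuracy, but the rate is never worse than $M^{-1/(2r)}$.

For every finite degree, (3) also gives $\eta^2\le C(\sqrt J/M+1/n)$. So the term $J/M$ in (1) is replaced by at most $\sqrt J/M$.

### 3.3 Root-$M$ Convergence of the Optimal Value

When only $V_0(X_0)$ is wanted, the last regression can be replaced by an average:
$$
\bar V_0=\max_{a\in A_0(X_0)}\Big[f_0(X_0,a)+\frac\varphi M\sum_{m=1}^MV_1^{\rm E}\big(H(K(X_0,a),\varepsilon_{1,m})\big)\Big].
$$
Suppose $a_t^*(x)$ attains the supremum in (2). Let $X_t^*$ and $K_t^*$ be the resulting states and post-action values, starting from $X_0$. Define the action gap
$$
\gamma_t(x)=V_t(x)-\sup_{a\in A_t(x)\setminus\{a_t^*(x)\}}\big[f_t(x,a)+\varphi C_t(K(x,a))\big].
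$$

**Assumption 2.** Assumption 1 holds with $\omega(s)=Ls$, and $A_0(X_0)$ has at most $L$ elements. For some $\kappa>0$ and $\alpha\in(0,1]$:

(i) For $1\le t<T$, the function $C_t(k)-\kappa\sum_ik_i$ is monotone on $\mathcal K$.

(ii) For $1\le t<T$, the law of $K_t^*$ restricted to $\mathcal K$ has a density $w_t\le L$. Its extension by zero satisfies $\|w_t(\cdot+x)-w_t\|_{L^1}\le L|x|$.

(iii) $\mathbb P(\gamma_t(X_t^*)\le u)\le Lu^\alpha$ for all $u>0$ and $0\le t<T$.

Parts (ii) and (iii) concern only the optimal policy. Part (ii) permits the jumps in density that threshold decisions create. Part (iii) is a margin condition of the kind used by Belomestny (2011).

For $t\ge1$ let $\xi_{t,m}=V_{t+1}(X_{t+1,m})-C_t(\Pi Z_{t,m})$, and let $\xi^*_m=V_1(H(K_0^*,\varepsilon_{1,m}))-C_0(K_0^*)$. Put
$$
S_M=\frac1M\sum_{m=1}^M\Big[\varphi\,\xi^*_m+\sum_{t=1}^{T-1}\varphi^{t+1}w_t(Z_{t,m})\,\xi_{t,m}\Big].
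$$

**Theorem 3 (Expansion of the optimal value).** *Suppose Assumption 2 holds and the samples at different time steps are independent. Let $\delta=T(\eta+Th)$. For every $n\in\mathbb N\cup\{\infty\}$, with probability at least $1-p$,*
$$
\big|\bar V_0-V_0(X_0)-S_M\big|\lesssim T\delta^{1+\alpha},
$$
*with constants depending on $r,L,\kappa$. The variable $S_M$ is centered and does not depend on $n$. Its variance is $\sigma^2/M$, where $\sigma^2$ is at most $L$ times the variance of the total discounted reward of the optimal policy.*

The proof is in Appendix B.3. Taking $p=1/M$ and applying the ordinary central limit theorem to $S_M$ answers (Q3).

**Corollary 1.** *Fix a model as in Theorem 3.*

*(a) If $r=1$, $\alpha>1/2$, and $M^\lambda\le n\le\infty$ for some fixed $\lambda>1/(1+\alpha)$, then*
$$
\sqrt M\,\big(\bar V_0-V_0(X_0)\big)\Longrightarrow N(0,\sigma^2).
$$
*In particular, every $n\ge M^{2/3}$ is allowed.*

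*(b) If $r=2$, $\alpha=1$ and $M^{1/2}\le n\le\infty$, the error is $O_{\mathbb P}(M^{-1/2}\log^CM)$.*

*(c) For any $r$ and $n\asymp M^{2/(r+2)}$, the error is $O_{\mathbb P}(M^{-1/2}+M^{-(1+\alpha)/(r+2)}\log^CM)$.*

### 3.4 Discussions

The table compares rates for the monotone Bernstein sieve over Lipschitz models, with $T$ fixed and logarithms omitted. The entries for (1) use the worst-case bound $\rho_J\ge n^{-1/2}/160$ from Theorem 2. The last column also needs Assumption 2, with $\alpha=1$.

| | Bound (1), best degree | Theorem 1, any $n\ge M^{2/(r+2)}$ | Theorem 1, best degree | Theorem 3, best degree |
|---|---|---|---|---|
| $r=1$ | $M^{-1/4}$ | $M^{-1/3}$ | $M^{-1/3}$ | $M^{-1/2}$ |
| $r=2$ | $M^{-1/6}$ | $M^{-1/4}$ | $M^{-1/4}$ | $M^{-1/2}$ |
| $r\ge3$ | $M^{-1/(2r+2)}$ | $M^{-1/(2r)}$ | $M^{-1/(r+2)}$ | $M^{-2/(r+2)}$ |

For much smoother continuation functions, a fixed horizon and a well-tuned degree, (1) can be smaller than the bound of Theorem 1. It never reaches the rate of Corollary 1(a), because it requires $J\to\infty$.

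## 4 Application: An Abandonment Problem

The following example shows that Assumption 2 can hold with constants independent of $T$. Let $r=1$, $\varphi<1$, $c=1-\varphi$ and $X_0=1/2$. A project in state $x\in\mathcal K$ pays $cx$ if continued, and then moves to $(x+\varepsilon_{t+1})/2$ with $\varepsilon_{t+1}$ uniform on $\mathcal K$. It also pays $cx$ at time $T$. Abandonment leads to an absorbing state of value zero and pays the constant $s_t=3c/8+\varphi C_t(3/8)$.

By backward induction, $V_t\in[0,1]$ is monotone and $2c$-Lipschitz on $\mathcal K$, with slope at least $c$ above $3/8$. The next state exceeds $3/8$ with probability at least $1/2$, so $c/4\le C_t'\le c$. This gives (i), and shows that the optimal threshold is $3/8$.

For $t\ge1$, the surviving state has a density bounded by $4$, with variation at most $8$. Restricting it to $[3/8,3/4]$ gives (ii). Finally, $\gamma_t(x)\ge c|x-3/8|$ gives (iii) with $\alpha=1$.

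For $T\le M^{2/3}$ and any $n\ge T^2M^{2/3}$, Theorem 3 yields
$$
|\bar V_0-V_0(X_0)-S_M|\lesssim T^3M^{-2/3},
$$
and $\sigma^2$ is bounded uniformly in $T$.

## 5 Conclusion

With the monotonicity constraint, the BSBU error grows polynomially in the horizon and stays controlled at every degree. Under Assumption 2 and the conditions of Corollary 1(a), the degree has no first-order effect on the computed value. We have not shown that the powers of $T$ are optimal. Our proofs do not cover convexity constraints or unconstrained sieves.

## References

- Belomestny, D. (2011). Pricing Bermudan options by nonparametric regression: optimal rates of convergence for lower estimates. *Finance Stoch.* 15.
- Belomestny, D., Kolodko, A., Schoenmakers, J. (2010). Regression methods for stochastic control problems and their convergence analysis. *SIAM J. Control Optim.* 48.
- Belomestny, D., Schoenmakers, J. (2022). Primal-dual regression approach for Markov decision processes with general state and action space. arXiv:2210.00258.
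- Carriere, J. (1996). Valuation of the early-exercise price for options using simulations and nonparametric regression. *Insurance Math. Econom.* 19.
- Chen, X., Isik, E. S., Milz, J. (2026). Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control. arXiv:2607.21520.
- Clément, E., Lamberton, D., Protter, P. (2002). An analysis of a least squares regression method for American option pricing. *Finance Stoch.* 6.
- Gordon, G. (1995). Stable function approximation in dynamic programming. *ICML*.
- Han, Q., Wang, T., Chatterjee, S., Samworth, R. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.
- Huang, J., Wellner, J. (1995). Asymptotic normality of the NPMLE of linear functionals for interval censored data, case 1. *Statist. Neerlandica* 49.
- Jiang, D., Powell, W. (2015). An approximate dynamic programming algorithm for monotone value functions. *Oper. Res.* 63.
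- Longstaff, F., Schwartz, E. (2001). Valuing American options by simulation: a simple least-squares approach. *Rev. Financ. Stud.* 14.
- Meyer, M. (2008). Inference using shape-restricted regression splines. *Ann. Appl. Stat.* 2.
- Mousavi, M., Glynn, P. (2013). Shape-constrained estimation of value functions. arXiv:1312.7035.
- Munos, R., Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *J. Mach. Learn. Res.* 9.
- Ormoneit, D., Sen, Ś. (2002). Kernel-based reinforcement learning. *Mach. Learn.* 49.
- Robertson, T., Wright, F., Dykstra, R. (1988). *Order Restricted Statistical Inference*. Wiley.
- Schmidt-Hieber, J., Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30.
- Shen, Z., Weng, C. (2019). A backward simulation method for stochastic optimal control problems. arXiv:1901.06715.
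- *Sup-norm convergence rates of nonparametric least squares estimators via local perturbations* (2026). arXiv:2612.09358.
- Tsitsiklis, J., Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Mach. Learn.* 22.
- Tsitsiklis, J., Van Roy, B. (2001). Regression methods for pricing complex American-style options. *IEEE Trans. Neural Netw.* 12.
- Wang, J., Ghosh, S. (2012). Shape restricted nonparametric regression with Bernstein polynomials. *Comput. Statist. Data Anal.* 56.
- Wang, J., Qi, Z., Wong, R. (2024). A fine-grained analysis of fitted Q-evaluation: beyond parametric models. *ICML*.
- Yang, F., Barber, R. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Stat.* 13.

## Appendix A: Supplements for the Monotone Sieve

### A.1 Notation

We drop the time index and write $\langle\cdot,\cdot\rangle_M$ and $\|\cdot\|_M$ for the empirical inner product and norm, normalized by $1/M$. For a set, $|\cdot|$ denotes volume. Put $\mathbf 1=(1,\dots,1)$, $d(s)=\min(s,1-s)$ and $\mathcal K'=[1/8,7/8]^r$. Let $\nu=(Mh^r)^{-1/2}\le1$, so that the last term of $\eta$ is $\sqrt{h\nu}$.

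An *upper set* is a set with monotone indicator; its complement is a *lower set*. An *$s$-cube* is a dyadic cube of side $s$, where $s$ is a power of two. Faces of dyadic cubes are almost surely null for all measures below, and may be assigned as convenient.

Partition $\mathcal Z$ into $(n+1)^r$ equal cells, and identify a coefficient array with a step function on these cells. Let $Bv=\sum_j\bar v_jb_j$, where $\bar v_j$ is the mean of $v$ on cell $j$. For $n=\infty$, let $B$ be the identity. Then $B$ is a Markov kernel, $\int Bv=\int v$, and $\mathcal H_n=B\mathcal M$.

The fit to responses $Y$ is $B\hat\beta$, where $\hat\beta\in\mathcal M$ takes finitely many values. By convexity,
$$
\mathsf R(\beta-\hat\beta)\le0\quad\text{for all }\beta\in\mathcal M,\qquad\text{where }\mathsf R(v)=\langle Y-B\hat\beta,Bv\rangle_M.\tag{A.1}
$$

Let $\bar h$ be the power of two in $[C_*\Lambda h,2C_*\Lambda h)$, for a large constant $C_*=C_*(r)$. Every point of cell $j$ is within $1/(n+1)$ of $j/n$. Hoeffding's inequality for binomial variables therefore gives
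$$
B\big(z,\{y:|y-z|\ge\bar h\}\big)\le\tau:=M^{-3}.\tag{A.2}
$$

### A.2 Concentration on Cubes and Upper Sets

Let $(Z_m,\zeta_m)$ be i.i.d., with $Z_m$ uniform on $\mathcal Z$ and $|\zeta_m|\le1$. Define a probability measure and a signed measure by
$$
\mathsf P(v)=\langle1,Bv\rangle_M,\qquad
\mathsf N_\zeta(v)=\langle\zeta,Bv\rangle_M-\int\mathbb E[\zeta_1\mid Z_1=z]\,Bv(z)\,dz.
$$
Write $|\mathsf N_\zeta|$ for the total variation measure.

**Lemma 1.** *With probability at least $1-p/(20T)$, every dyadic cube $Q$ of side at least $\bar h$ satisfies:*

*(i) $|Q|/2\le\mathsf P(Q)\le2|Q|$ and $|\mathsf N_\zeta(Q)|\lesssim\sqrt{|Q|/M}$;*

*(ii) $|\mathsf N_\zeta|(Q)\le3|Q|$ and $|\mathsf N_\zeta|(Q)\lesssim\nu\int_Q\prod_id(y_i)^{-1/2}dy$.*

*Proof.* There are at most $2M$ such cubes, and each has $M|Q|\ge C_*\Lambda$. Also $0\le B1_Q\le1$ and $\int(B1_Q)^2\le|Q|$. Bernstein's inequality and a union bound show that $|\mathsf P(Q)-|Q||$ and $|\mathsf N_\zeta(Q)|$ are at most $C\sqrt{\Lambda|Q|/M}$, with $C$ independent of $C_*$. This gives (i) for large $C_*$.

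Next, $|\mathsf N_\zeta|(Q)\le\mathsf P(Q)+|Q|\le3|Q|$. This proves all of (ii) when $\nu=1$.

Otherwise $h=n^{-1/2}$, and there are at most $2^rM^2$ cells. Stirling's formula gives $\|b_j\|_\infty\le C\prod_i(1+\min(j_i,n-j_i))^{-1/2}$. Hence $m_j=(n+1)^r\|b_j\|_\infty$ satisfies
$$
m_j/M\le C\nu^2\prod_id(y_i)^{-1/2}\quad\text{for $y$ in cell $j$}.
$$
The density of $\mathsf N_\zeta$ on that cell is the centered average of $(n+1)^r\zeta_mb_j(Z_m)$. These variables have absolute value and second moment at most $m_j$. By Bernstein's inequality, all these densities are $\lesssim\sqrt{m_j/M}+m_j/M$. Since $\nu\le1$, (ii) follows. ∎

For a dyadic $\ell$ with $\max(\eta,\bar h)\le\ell\le1/16$, define
$$
W(y)=\prod_{i=1}^r\big(d(y_i)+\ell\big)^{-1}.
$$
Then $W\ge1$ everywhere and $W\le8^r$ on $\mathcal K'$. Also $W(y')\le2^rW(y)$ when $|y-y'|\le\ell$. For an upper set $U$, let $\partial U$ be the set of its points within distance $2\bar h$ of $\mathcal Z\setminus U$.

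**Lemma 2.** *On the event of Lemma 1, for all such $\ell$, all $\ell$-cubes $Q$ and all upper sets $U$,*
$$
|\mathsf N_\zeta(U\cap Q)|\lesssim\eta\int_QW,\qquad\mathsf P(\partial U\cap Q)\le C(\bar h/\ell)|Q|.
$$
*The same holds for lower sets.*

*Proof.* The $s$-cubes in $Q$ form at most $r(\ell/s)^{r-1}$ chains in direction $\mathbf 1$. Once a cube of a chain meets $U$, all later cubes lie in $U$. So $U$ splits at most one cube per chain. For $s=\bar h$, at most four cubes per chain meet $\partial U$, which proves the second bound.

Decompose $U\cap Q$ into its maximal dyadic subcubes of side at least $\bar h$, and a remainder covered by split $\bar h$-cubes. There are at most $C(\ell/s)^{r-1}$ maximal cubes of side $s$. By Lemma 1(i), they contribute
$$
\lesssim\sum_{\bar h\le s\le\ell}(\ell/s)^{r-1}\sqrt{s^r/M}\lesssim|Q|\big[(M\ell^r)^{-1/2}+h\nu/\ell\big]\le\eta|Q|.
$$
Here the summand is largest at an endpoint of the dyadic range, and we used $\ell\ge\eta$.

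Every $\bar h$-cube $q$ has $|\mathsf N_\zeta|(q)\lesssim(\nu+\ell)\int_qW$. Within distance $\ell$ of the boundary of $\mathcal Z$, this follows from the first bound in Lemma 1(ii) and $W\ge1/(2\ell)$. Elsewhere it follows from the second bound. The remainder thus contributes $\lesssim(h/\ell)(\nu+\ell)\int_QW\le\eta\int_QW$. ∎

## Appendix B: Proofs of Statements

### B.1 Proof of Theorem 1

#### B.1.1 Preliminary

The next lemma shows that the fit amplifies an arbitrary perturbation of the responses by a factor close to one.

**Lemma 3.** *Let $g\in\mathcal M$ have modulus $\omega$. Let $Y_m=g(Z_m)+\xi_m+\Delta_m$, where $(Z_m,\xi_m)$ are i.i.d., $|\xi_m|\le1$ and $\mathbb E[\xi_m\mid Z_m]=0$. There is a deterministic $\Gamma\lesssim1$ such that the following holds on the event of Lemma 1 for $\zeta=\xi$. For all $\Delta$ with $\max_m|\Delta_m|\le b\le1$, and all dyadic $\ell\in[\max(\eta,\Gamma h),1/16]$,*
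$$
\max\Big\{\sup_{\mathcal K'}|\hat\beta-g|,\ \sup_{\mathcal K}|B\hat\beta-g|\Big\}\le(1+\Gamma h/\ell)\,b+\Gamma\omega(\ell).
$$

*Proof.* Taking $\Gamma$ large, we may assume that $\bar h/\ell$ is below a small constant. Put
$$
A=\sup_{\mathcal Z}\frac{(|\hat\beta-g|-b)_+}{W}\le1,\qquad k_*=\lceil\log_2M\rceil.
$$
We claim that every $z\in\mathcal Z$ satisfies
$$
e:=\hat\beta(z)-g(z)-b\lesssim\big[\omega(\ell)+(h/\ell)(b+A)\big]W(z),\tag{B.1}
$$
with constants independent of $\Gamma$. If some $d(z_i)<2(k_*+1)\ell$, then $e\le1\lesssim\ell W(z)$ and the claim holds. So assume that $e>0$ and $d(z_i)\ge2(k_*+1)\ell$ for all $i$.

*Step 1: a test set.* Let $U=\{\hat\beta\ge\hat\beta(z)\}$. Let $\bar z$ be the upper corner of the $\ell$-cube containing $z$, and put $R_k=[0,\bar z+k\ell\mathbf 1]$. Let $G_k$ be the union of the $\ell$-cubes of $R_k$ that meet $U$.

Since $|G_0|\ge\ell^r\ge1/M$, some $1\le k\le k_*$ has $|G_k|\le2|G_{k-1}|$. Fix it, and write $R=R_k$, $G=G_k$ and $D=U\cap R$. Since $G_{k-1}+\ell\mathbf 1\subset D\subset G$,
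$$
|G|/4\le\mathsf P(D)\le2|G|.\tag{B.2}
$$

On $R$ we have $W(y)\le\prod_i[(y_i+\ell)^{-1}+2/d(z_i)]$. This bound is nonincreasing in $y$, while $1_G$ is nondecreasing on $R$. Harris's inequality says that two such functions have nonpositive covariance under a product measure. Hence
$$
\frac1{|G|}\int_GW\le\prod_i\frac{\log(1+1/\ell)+2}{d(z_i)}\lesssim W(z).\tag{B.3}
$$

*Step 2: optimality.* The set $R$ is a lower set, $\hat\beta$ takes finitely many values, and $\hat\beta(z)>0$. Therefore $\hat\beta-s1_D\in\mathcal M$ for small $s>0$. By (A.1), Lemma 2 and (B.3),
$$
\langle B\hat\beta-g-b,B1_D\rangle_M\le\mathsf N_\xi(D)\lesssim\eta W(z)|G|.\tag{B.4}
$$

Draw $Z$ uniformly from the sample points, and then $y,y'$ independently from $B(Z,\cdot)$. The point $y$ has law $\mathsf P$, and the left side of (B.4) is the expectation of
$$
1_D(y)\,\big[\hat\beta(y')-g(Z)-b\big].
$$
Outside an event of probability $2\tau$, both $y$ and $y'$ are within $\bar h$ of $Z$. Put $\omega_*=\omega((k_*+2)\ell)\lesssim\omega(\ell)$. There are then two cases.

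- If $y\in D\setminus\partial U$, then $y'\in U$ and $Z\le z+(k_*+2)\ell\mathbf 1$. The bracket is at least $e-\omega_*$.
- If $y\in D\cap\partial U$, the definition of $A$ shows that the bracket is at least $-2b-2^rAW(y)-\omega_*$.

So the left side of (B.4) is at least
$$
e\,\mathsf P(D\setminus\partial U)-\omega_*\mathsf P(D)-C\int_{D\cap\partial U}(b+AW)\,d\mathsf P-C\tau.
$$
By Lemma 2 and (B.2), $\mathsf P(D\setminus\partial U)\ge|G|/8$. By Lemma 2 and (B.3), the integral is $\lesssim(h/\ell)(b+AW(z))|G|$. Divide by $|G|$. Since $\eta$ and $\tau/|G|$ are at most $\ell\le\omega(\ell)$, we obtain (B.1).

*Step 3: conclusion.* The same argument with the order reversed bounds $g(z)-\hat\beta(z)-b$. Thus $A\lesssim\omega(\ell)+(h/\ell)(b+A)$. For a sufficiently large $\Gamma\lesssim1$, the coefficient of $A$ on the right is at most $1/2$. Hence $A\lesssim\omega(\ell)+bh/\ell$.

On $\mathcal K'$ we have $|\hat\beta-g|\le b+8^rA$. By (A.2), on $\mathcal K$ we have $|B\hat\beta-g|\le b+8^rA+\omega(\bar h)+\tau$. Enlarging $\Gamma$ finishes the proof. ∎

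#### B.1.2 Proof of the Main Result

Let $\ell$ be the least power of two with $\ell\ge\eta+\Gamma Th$. If $\ell>1/16$, the claim is trivial, since all errors are at most one.

Otherwise, apply Lemma 3 at each time $t$ with
$$
g=C_t\circ\Pi,\qquad\xi_m=V_{t+1}(X_{t+1,m})-g(Z_{t,m}),\qquad\Delta_m=(V^{\rm E}_{t+1}-V_{t+1})(X_{t+1,m}).
$$
The required event involves only the sample at time $t$ and the true value function. By a union bound, all $T$ events hold with probability at least $1-p/20$.

Put $e_t=\|C_t^{\rm E}-C_t\|_\infty\le1$ and $e_T=0$. Equation (2) gives $\|V_t^{\rm E}-V_t\|_\infty\le e_t$. Lemma 3 then gives
$$
e_t\le(1+1/T)\,e_{t+1}+\Gamma\omega(\ell).
$$
Hence $e_t\le3T\Gamma\omega(\ell)\lesssim T\omega(\eta+Th)$, by concavity of $\omega$. The same bound holds for $\sup_{\mathcal K'}|\hat\beta-g|$ at each step. ∎

### B.2 Proof of Theorem 2

With $T=1$ and $f_1(x)=x$, any conditional law of a response in $[0,1]$ defines a model. Since $h\le n^{-1/2}+M^{-1/(r+2)}$, it suffices to treat three terms separately.

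**The term $n^{-1/2}$.** Let $n<\infty$ and $C_0(k)=(k_1-1/2)_+$. Restrict an element of $\mathcal H_n$ to a line through $\mathcal K$ parallel to the first axis, and call the result $q$. Its derivative is a nonnegative combination of the functions $z^j(1-z)^{n-1-j}$. On $[1/4,3/4]$, their logarithms have second derivative at least $-16n$.

Let $s=1/(8\sqrt n)$. The Cauchy–Schwarz inequality gives $q'(z)^2\le2q'(z-s)q'(z+s)$ for $z\in[1/2,1/2+s]$. Let $I_1,I_2,I_3$ be the increments of $q$ over three consecutive intervals of length $s$, starting at $1/2-s$. A second use of Cauchy–Schwarz gives $I_2^2\le2I_1I_3$.

A uniform error of at most $s/20$ would force $I_1\le0.1s$, $I_2\ge0.9s$ and $I_3\le1.1s$. This is impossible, which also proves the last assertion of the theorem.

**The term $M^{-1/(r+2)}$.** This is the usual two-point argument. Use Bernoulli responses with mean
$$
g_0(k)=\frac14+\frac1{2r}\sum_ik_i\qquad\text{or}\qquad g_0(k)+\frac1{2r}\big(s-|k-\mathbf 1/2|\big)_+,
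$$
where $s=cM^{-1/(r+2)}$. Both functions are monotone and 1-Lipschitz, and their uniform distance is $s/(2r)$. The Kullback–Leibler divergence between the two sample laws is at most $CMs^{r+2}$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator therefore has expected error at least $s/(8r)$ in one of the two models.

**The term $\sqrt{h\nu}$.** Take $p=M^{-3}$. We may assume $\sqrt{h\nu}\ge\Gamma'h$ for a sufficiently large $\Gamma'\lesssim1$, since otherwise the first two terms suffice. In particular, $\bar h$ is small.

Let $C_0(k)=r^{-1}\sum_ik_i$, $g=C_0\circ\Pi$ and $c_0=1/2+1/(8r)$. Wherever $|g-c_0|<1/(8r)$, some coordinate lies in $(1/4,3/4)$. Hence $|\{|g-c_0|\le a\}|\le Ca$ for all $a>0$.

Choose at least $c\bar h^{1-r}$ separated $\bar h$-cubes $q_i$ that meet the hyperplane $\{g=c_0\}$ within distance $1/16$ of $c_0\mathbf 1$. Let $Q_i$ be their concentric threefold enlargements. A separation of $C\bar h$ ensures that points of different $Q_i$ are incomparable. Note that $|g-c_0|\le2\bar h$ on each $Q_i$.

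Let $Y=g(Z)+\xi$, where $\xi=\pm1/4$ with equal probabilities on $\bigcup_iq_i$, and $\xi=0$ elsewhere. Put $S_i=\langle\xi,1_{q_i}\rangle_M$. Since $M\bar h^r\ge1$, comparing second and fourth moments gives $\mathbb E|S_i|\ge c\sqrt{\bar h^r/M}$. Hence
$$
\Sigma:=\sum_i\mathbb E|S_i|\gtrsim h\nu.
$$
Put $a=c'\sqrt\Sigma$ for a small constant $c'$. By the choice of $\Gamma'$, we have $a\ge2\bar h$.

Let $U$ be the smallest upper set containing $\{g>c_0+2\bar h\}$ and every $Q_i$ with $S_i>0$. It misses the other $Q_i$. Define $\beta=\max(g,c_0+a)$ on $U$ and $\beta=\min(g,c_0-a)$ off $U$. Then $\beta\in\mathcal M$, and
$$
|\beta-g|\le2a\,1_{\{|g-c_0|\le a\}},\qquad\mathsf N_\xi(\beta-c_0)\ge a\sum_i|S_i|-C\tau.
$$

We have $|Bg-g|\le C\bar h$ everywhere. Outside a set of volume $C\bar h$, the function $g$ is affine on the $\bar h$-neighborhood of the point. There $|Bg-g|\le C(1/n+\tau)\le C\bar h^2$, because the mean of $B(z,\cdot)$ is within $1/n$ of $z$. Together with Jensen's inequality for $B(\beta-g)$, this gives $\mathbb E\|B\beta-g\|_M^2\le Ca^3$.

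The inequality $\|Y-B\hat\beta\|_M^2\le\|Y-B\beta\|_M^2$ now yields
$$
\mathbb E\,\mathsf N_\xi(\hat\beta-c_0)\ge a\Sigma-Ca^3-C\tau\ge a\Sigma/2-C\tau.\tag{B.5}
$$

Let $e=\|C_0^{\rm E}-C_0\|_\infty$. For $y\in Q_i$, monotonicity and (A.2) give
$$
B\hat\beta(y-\bar h\mathbf 1)-\tau\le\hat\beta(y)\le B\hat\beta(y+\bar h\mathbf 1)+\tau.
$$
So $|\hat\beta-c_0|\le e+C\bar h$ on $\bigcup_iQ_i$. By Lemma 1(ii), this union has $|\mathsf N_\xi|$-mass $\lesssim h\nu$, except with probability $\tau$. Its complement has mass at most $\tau$.

The left side of (B.5) is therefore $\lesssim h\nu(\mathbb Ee+h)+\tau$. Since $\tau\le h^2\nu$, we get $\mathbb Ee+h\gtrsim\sqrt{h\nu}$. The choice of $\Gamma'$ lets us absorb $h$. ∎

### B.3 Proof of Theorem 3

#### B.3.1 Preliminary Lemmas

Constants may now depend on $L$ and $\kappa$. Appendix B.1 provides a deterministic dyadic $\ell$, with $\max(\eta,\bar h)\le\ell\lesssim\delta$, such that on its event and at every step
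$$
\|V_t^{\rm E}-V_t\|_\infty\le\|C_t^{\rm E}-C_t\|_\infty\le\ell,\qquad\sup_{\mathcal K'}|\hat\beta-g|\le\ell.
$$
We may assume $\ell\le1/16$, since the quantity to be bounded never exceeds $2+LT$. We intersect this event with at most $10T$ further concentration events, each failing with probability at most $p/(20T)$.

Fix $1\le t<T$, and write $g=C_t\circ\Pi$ and $w=w_t$. By (A.2), $|B\hat\beta-g|\le C\ell$ within distance $\bar h$ of $\mathcal K$.

Let $S\subset\mathcal K'$ be a union of $\ell$-cubes. Call $v$ *regular on $S$* if it vanishes off $S$ and, on each cube of $S$, is a difference of two monotone functions bounded by $C\ell$. Integrating Lemma 2 over their level sets gives, simultaneously for all such $v$,
$$
|\mathsf N_\zeta(v)|\lesssim\ell^2|S|.\tag{B.6}
$$
If also $S\subset\mathcal K$, then $|\mathsf R(v)-\mathsf N_\xi(v)|\le C\ell\,\mathsf P(|v|)+C\tau\ell$. Therefore
$$
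|\mathsf R(v)|\lesssim\ell^2|S|.\tag{B.7}
$$

**Lemma 4.** *Let $s\in[\ell,1/4]$ be dyadic, and let $x\in s\mathbb Z^r$ be interior to $\mathcal K$. The hat function $\phi_{s,x}(y)=\prod_i(1-|y_i-x_i|/s)_+$ satisfies $|\mathsf R(\phi_{s,x})|\lesssim\ell^2s^{r-1}$.*

*Proof.* Put $\theta=\kappa s\phi_{s,x}$, with support $S\subset\mathcal K$. By Assumption 2(i), both $g+\theta$ and $g-\theta$ are monotone.

Let $\beta^+=\max(\hat\beta,g+\theta-\ell)$ on $S$, and $\beta^+=\hat\beta$ elsewhere. This function is monotone on $S$ and equals $\hat\beta$ on the boundary of $S$. Checking along coordinate lines shows that $\beta^+\in\mathcal M$.

Write $\beta^+-\hat\beta=\theta-v$. Then $v$ vanishes off $S$, and on $S$
$$
v=\min(\theta,\ \ell+\hat\beta-g)\in[0,2\ell],\qquad v=(g+\theta+\hat\beta)-(g+\beta^+).
$$
Both functions in the last difference are monotone and oscillate by at most $C\ell$ on each $\ell$-cube. Subtracting a common constant on each cube shows that $v$ is regular on $S$.

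By (A.1) and (B.7), $\mathsf R(\theta)\le\mathsf R(v)\lesssim\ell^2s^r$. Using $\min(\hat\beta,g-\theta+\ell)$ on $S$ gives the same bound for $-\mathsf R(\theta)$. ∎

**Lemma 5.** *There is a deterministic function $u$ with $0\le u\le L$ such that $\|u-w\|_{L^1}\le C\ell$, $u\le L\tau$ at distance at least $\bar h$ from $\mathcal K$, and*
$$
|\langle Y-B\hat\beta,u\rangle_M|\lesssim\ell^2.
$$

*Proof.* Let $w^{(s)}=\sum_x\bar w_{s,x}\phi_{s,x}$, summed over the nodes of Lemma 4, where $\bar w_{s,x}$ is the mean of $w$ on the support of $\phi_{s,x}$. Then $0\le w^{(s)}\le L$. Put $w^{(1/2)}=0$.

Suppose $z$ is farther than $2s$ from the boundary of $\mathcal K$, and $|y-z|\le s$. Since hat functions form a partition of unity,
$$
|w^{(s)}(y)-w(z)|\le Cs^{-r}\int_{|x|\le3s}|w(z+x)-w(z)|\,dx.
$$
The excluded strip has volume at most $Cs$. Assumption 2(ii) thus gives
$$
\int\sup_{|y-z|\le s}|w^{(s)}(y)-w(z)|\,dz\le Cs.\tag{B.8}
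$$

The difference $w^{(s)}-w^{(2s)}$ is continuous, multilinear on each $s$-cube, and zero outside the interior of $\mathcal K$. It therefore has the form $\sum_xc_x\phi_{s,x}$. Equivalence of norms on each cube and (B.8) give $s^r\sum_x|c_x|\le Cs$.

Lemma 4 now yields $|\mathsf R(w^{(s)}-w^{(2s)})|\lesssim\ell^2$. Summing over the $O(\Lambda)$ scales gives $|\mathsf R(w^{(\ell)})|\lesssim\ell^2$. Take $u=Bw^{(\ell)}$. Its remaining properties follow from (A.2) and (B.8). ∎

#### B.3.2 Proof of the Main Result

Write $x\approx y$ for $|x-y|\lesssim\ell^2$. Let $\mathbb E^*$ integrate over the optimal trajectory, with the simulated data held fixed. Put $d_t=\mathbb E^*(V_t^{\rm E}-V_t)(X_t^*)$, so that $d_T=0$.

For $1\le t<T$, Lemma 5 gives
$$
\langle B\hat\beta-g,u\rangle_M\approx\langle\xi,u\rangle_M+\langle\Delta,u\rangle_M.\tag{B.9}
$$
We evaluate the three terms, using $\ell\ge M^{-1/3}$.

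*The noise.* The variables $\xi_m(u-w)(Z_m)$ are bounded and centered, with variance at most $C\ell$. Bernstein's inequality gives $|\langle\xi,u-w\rangle_M|\lesssim\sqrt{\ell/M}+1/M$. Hence $\langle\xi,u\rangle_M\approx\langle\xi,w\rangle_M$.

*The inherited error.* Condition on the samples of later time steps, and put
$$
\bar\Delta(z)=\mathbb E_\varepsilon\,(V^{\rm E}_{t+1}-V_{t+1})\big(H(\Pi z,\varepsilon_{t+1})\big).
$$
Hoeffding's inequality and $\|V^{\rm E}_{t+1}-V_{t+1}\|_\infty\le\ell$ give
$$
\langle\Delta,u\rangle_M\approx\int u\bar\Delta\approx\int w\bar\Delta=d_{t+1}.
$$
The last equality holds because there is no error after absorption in $\widehat{\mathcal K}$.

*The fit.* The function $v=(\hat\beta-g)1_{\mathcal K'}$ is regular on $\mathcal K'$. Every point is at distance at least $\bar h$ from $\mathcal K$ or from $\mathcal Z\setminus\mathcal K'$. Therefore, uniformly on $\mathcal Z$,
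$$
u\,(B\hat\beta-g)=u\,Bv+u\,(Bg-g)+O(\tau).
$$
Apply (B.6) with $\zeta_m=u(Z_m)/L$ to the first term. The second term is deterministic and bounded by $C\ell$, so Hoeffding's inequality applies to it. We obtain
$$
\langle B\hat\beta-g,u\rangle_M\approx\int u\,(B\hat\beta-g)\approx\int w\,(B\hat\beta-g)=\mathbb E^*(C_t^{\rm E}-C_t)(K_t^*).
$$

Thus (B.9) becomes
$$
\mathbb E^*(C_t^{\rm E}-C_t)(K_t^*)\approx\langle\xi_t,w_t\rangle_M+d_{t+1}.\tag{B.10}
$$

Each action value is estimated to within $\ell$. So $a_t^*(x)$ remains optimal for the estimate whenever $\gamma_t(x)>2\ell$, and
$$
0\le(V_t^{\rm E}-V_t)(x)-\varphi\,(C_t^{\rm E}-C_t)\big(K(x,a_t^*(x))\big)\le2\ell\,1_{\{\gamma_t(x)\le2\ell\}}.\tag{B.11}
$$
Combining (B.10), (B.11) and Assumption 2(iii) gives
$$
\big|d_t-\varphi d_{t+1}-\varphi\langle\xi_t,w_t\rangle_M\big|\lesssim\ell^{1+\alpha},\qquad1\le t<T.
$$

At time zero, Hoeffding's inequality shows that each average in $\bar V_0$ has error $\lesssim\ell$. Conditionally on the later samples, it also shows that the error at the optimal action is $\approx M^{-1}\sum_m\xi_m^*+d_1$. The argument of (B.11) gives
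$$
\Big|\bar V_0-V_0(X_0)-\varphi d_1-\frac\varphi M\sum_m\xi_m^*\Big|\lesssim\ell^{1+\alpha}.
$$
Iterating these $T$ relations proves the expansion.

Finally, the total discounted reward of the optimal policy equals
$$
V_0(X_0)+\sum_{t<T}\varphi^{t+1}\big[V_{t+1}(X_{t+1}^*)-C_t(K_t^*)\big].
$$
The summands are martingale differences, and the first has variance $\varphi^2\,\mathbb E(\xi_1^*)^2$. For $t\ge1$, the inequality $w_t^2\le Lw_t$ gives
$$
\mathbb E\big[w_t(Z_{t,1})^2\xi_{t,1}^2\big]\le L\,\mathbb E\big[V_{t+1}(X_{t+1}^*)-C_t(K_t^*)\big]^2.
$$
The terms of $S_M$ are independent and centered, and $L\ge1$. Summing their variances gives the bound on $\sigma^2$. ∎
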